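# A Short Proof of the Borwein–Borwein Theorem on Mann Iterations

Claude

*Autonomous unpublished manuscript*

Borwein and Borwein showed that the Mann iteration of a continuous self-map $f$ of a compact interval, with parameters $t_n\in[0,1]$ and $\sum t_n=\infty$, converges to a fixed point if $t_n\to0$, or if $f$ is $L$-Lipschitz and $\limsup t_n<2/(L+1)$. We prove both cases by one short extremal argument. The same argument determines, for each $\lambda\in[0,1]$, exactly which such maps have all their iterations with $\limsup t_n\le\lambda$ convergent.

## 1. CONVERGENCE OF SEGMENTING ITERATIONS

Throughout, $f$ is a continuous map of a compact real interval $[a,b]$ into itself, and $g(x):=f(x)-x$. Given $x_1\in[a,b]$ and parameters $t_n\in[0,1]$, the *segmenting Mann iteration* [10] is

$$x_{n+1}:=(1-t_n)x_n+t_nf(x_n)=x_n+t_ng(x_n). \tag{1}$$

Put $\tau:=\limsup t_n$. We shall read off the theorem of Borwein and Borwein [2, Theorem 7] from the following fact, which needs no further hypothesis on $f$ or $\{t_n\}$.

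**PROPOSITION 1.** *If $\{x_n\}$ does not converge, then there are points $u<v$ in $[a,b]$ with*

$$v-u\le\tau g(u)\qquad\text{and}\qquad v-u\le-\tau g(v). \tag{2}$$

*Proof.* We have $i:=\liminf x_n<s:=\limsup x_n$. For each $c\in(i,s)$ the sequence lies infinitely often on each side of $c$, so

$$x_{n+1}<c\le x_n\qquad\text{for infinitely many } n. \tag{3}$$

Let $u$ maximize $|g|$ on $[i,s]$. Then $g(u)\ne0$. Otherwise $g$ vanishes on $[i,s]$, which contains every cluster point, so $g(x_n)\to0$ and $x_{n+1}-x_n\to0$. By (3), some $x_n$ then lies in $(i,s)$. This term is a fixed point, so the sequence is eventually constant, a contradiction.

We may assume that $g(u)>0$, since the statement is unchanged when $f(x)$ is replaced by $-f(-x)$ on $[-b,-a]$, $x_n$ by $-x_n$, and the pair $(u,v)$ by $(-v,-u)$.

Take $c_k\in(i,s)$ with $c_k\to u$. By (3) there are $n_1<n_2<\cdots$ with $x_{n_k+1}<c_k\le x_{n_k}$, and then (1) gives

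$$g(x_{n_k})<0,\qquad 0\le x_{n_k}-c_k<t_{n_k}|g(x_{n_k})|.$$

Along a subsequence, $x_{n_k}$ tends to some $v\in[i,s]$. Taking limits, and then using the maximality of $|g(u)|$, we get

$$g(v)\le0,\qquad 0\le v-u\le\tau|g(v)|\le\tau g(u).$$

Finally, $v\ne u$ because $g(v)\le0<g(u)$. ∎

**THEOREM 2** (Borwein and Borwein). *Let $f:[a,b]\to[a,b]$ be continuous, let $t_n\in[0,1]$ with $\sum t_n=\infty$, and assume one of the following:*

(a) *$t_n\to0$;*

(b) *$|f(x)-f(y)|\le L|x-y|$ on $[a,b]$, and $\limsup t_n<2/(L+1)$.*

*Then, for every $x_1\in[a,b]$, the sequence* (1) *tends to a fixed point of $f$.*

*Proof.* If $\{x_n\}$ does not converge, adding the inequalities (2) gives

$$0<2(v-u)\le\tau\,[g(u)-g(v)]. \tag{4}$$

Under (a) the right side is $0$. Under (b) it is at most $\tau(L+1)(v-u)<2(v-u)$. Both are impossible, so $x_n$ tends to some $z$.

If $g(z)\ne0$, the numbers $t_ng(x_n)$ eventually have the sign of $g(z)$ or vanish, and have modulus at least $t_n|g(z)|/2$. Their partial sums $x_{n+1}-x_1$ are then unbounded, which is absurd. Hence $f(z)=z$. ∎

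This completes the proof of the theorem; nothing below is needed for it.

It is remarked in [2] that in (b) the continuous map $f$ need only satisfy $|f(x)-z|\le L|x-z|$ for all $x$ and all fixed points $z$. The present proof covers this too. By (2) we have $g(u)>0>g(v)$, so there is a fixed point $z\in(u,v)$. Then $f(u)-f(v)\le L(z-u)+L(v-z)=L(v-u)$, which is all that was used to contradict (4).

Part (a) is due to Franks and Marzec [6] for $t_n=1/(n+1)$ and to Rhoades [12] in general. Related results for sequences whose steps tend to zero are in Hillam [8] and Park [11]. Two ingredients above come from this line of work, as presented in [2, Proposition 3]: examining how the iterates cross a point of $(i,s)$, and noting that they stop if they land on a fixed point. The identification of the limit is the argument of [2, Proposition 1].

Part (b) was announced for constant parameters by Hillam [7]. The short proofs in [7] and in Khandani [9] concern parameters at most $1/(L+1)$, where the iterates are monotone. The proofs known to us for the full range are that of [2] and its adaptations, by Deng and Ding [4] to Ishikawa iterations and by Sipoş [13] to quantitative bounds. The proof in [2] estimates how far a step can overshoot a fixed point, follows the successive changes of direction, and shows that the corresponding intervals are nested and shrink geometrically (Lemmas 4 and 5 and Proposition 6 there). Part (a) is proved separately.

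The step added here is the choice of $u$ as a point of greatest displacement in $[i,s]$. It removes the whole analysis of changes of direction, as well as the separate proof of (a). The older method does yield explicit estimates, which are not part of the theorem and which our compactness argument does not give.

## 2. SHARP RESULTS

For $\lambda\in[0,1]$ let $f_\lambda(x):=(1-\lambda)x+\lambda f(x)$, again a continuous self-map of $[a,b]$. In this notation (2) reads

$$f_\tau(v)\le u<v\le f_\tau(u).$$

A *2-cycle* of a map $T$ is a pair $x\ne y$ with $T(x)=y$ and $T(y)=x$. The next lemma and its proof are familiar from elementary treatments of Sharkovsky's theorem; see Barton and Burns [1] and Du [5].

**LEMMA 3.** *If $T:[a,b]\to[a,b]$ is continuous and $T(v)\le u<v\le T(u)$, then $T$ has a 2-cycle.*

*Proof.* Since $T(u)>u$ and $T(v)<v$, there is a least fixed point $z$ of $T$ in $[u,v]$, and $u<z<v$. As $T(z)<v\le T(u)$, some $p\in[u,z)$ has $T(p)=v$. Thus $T(T(p))\le u\le p$.

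If $T$ has no fixed point in $[a,u]$, put $q:=a$. Otherwise let $y$ be the greatest one. Then $T(y)<u<T(u)$, and we choose $q\in(y,u)$ with $T(q)=u$. In both cases $q\le p$, $T(T(q))\ge q$, and $T$ has no fixed point in $[q,p]$. So some point of $[q,p]$ is fixed by $T\circ T$ but not by $T$. ∎

**THEOREM 4.** *Let $f:[a,b]\to[a,b]$ be continuous and let $\lambda\in[0,1]$. The following are equivalent:*

(i) *$f_\lambda$ has no 2-cycle;*

(ii) *the sequence* (1) *converges for every $x_1\in[a,b]$ and every $\{t_n\}$ in $[0,1]$ with $\limsup t_n\le\lambda$.*

*When these hold and $\sum t_n=\infty$, the limit in* (ii) *is a fixed point of $f$.*

*Proof.* If (i) fails, take $t_n:=\lambda$ and start on a 2-cycle; then (ii) fails. If (ii) fails, Proposition 1 gives (2) for some $\tau\le\lambda$. Since $g(u)>0>g(v)$, (2) remains true with $\lambda$ in place of $\tau$, so Lemma 3 applies to $f_\lambda$ and (i) fails. The limit is identified as in Theorem 2. ∎

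The case $t_n=\lambda=1$ contains Coppel's theorem [3]: every orbit of a continuous self-map of $[a,b]$ without 2-cycles converges. Thus Proposition 1 is a common source for that theorem and for both parts of Theorem 2.

**EXAMPLE 5.** (a) Let $L\ge1$, and let $f(x):=\max\{-1,\min\{1,-Lx\}\}$ on $[-1,1]$. For $\lambda:=2/(L+1)$ we have $f_\lambda(x)=-x$ when $|x|\le1/L$. So the inequality in Theorem 2(b) must be strict, as Hillam [7] already observed.

(b) For a particular map the true range can be larger. Let $f(x):=4x(1-x)$ on $[0,1]$. Its best Lipschitz constant is $4$, so Theorem 2(b) requires $\limsup t_n<2/5$. Suppose that $x,y$ were a 2-cycle of $f_{2/3}(x)=3x-\frac83x^2$. Subtracting and adding the two equations gives $x+y=3/2$ and $x^2+y^2=9/8$, whence $(x-y)^2=0$, a contradiction. By Theorem 4, (1) converges whenever $\limsup t_n\le2/3$.

## 3. WEIGHTED MEAN ITERATIONS

Let $d_n\ge0$ with $d_1>0$, and put $D_n:=d_1+\cdots+d_n$. Theorem 2 also has a form for weighted means [2, Theorem 11]. We include it for completeness, using the reduction given in [2].

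**THEOREM 6.** *Let $f:[a,b]\to[a,b]$ be continuous and let $D_n\to\infty$. Assume that $d_n/D_n\to0$, or that $f$ is $L$-Lipschitz and $\limsup d_n/D_n<2/(L+1)$. Then, for any $x_1,y_1\in[a,b]$, each of the sequences*

$$x_{n+1}:=\frac1{D_n}\sum_{k=1}^nd_kf(x_k),\qquad y_{n+1}:=f\Big(\frac1{D_n}\sum_{k=1}^nd_ky_k\Big)$$

*tends to a fixed point of $f$.*

*Proof.* Put $t_n:=d_n/D_n\in[0,1]$. For each $m$ we have $\sum_{k=m+1}^nt_k\ge1-D_m/D_n\to1$, so $\sum t_n=\infty$. The sequence $\{x_n\}$ satisfies (1), and Theorem 2 applies to it.

The means $w_n:=D_n^{-1}\sum_{k\le n}d_ky_k$ satisfy $w_{n+1}=(1-t_{n+1})w_n+t_{n+1}f(w_n)$. By Theorem 2 they tend to a fixed point $z$, and so $y_{n+1}=f(w_n)\to z$. ∎
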